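# Penalized Regression with Contrast Weights: Optimal Error under Added Leverage Points, in Polynomial Time, for Gaussian Designs with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

Robust bridge regression is meant to select variables in the presence of heavy-tailed errors and leverage points. With a fraction $\varepsilon$ of outliers, the best possible error is of order $\varepsilon$. When the number $p$ of variables far exceeds the sample size $n$ and the design is Gaussian with unknown covariance, the best polynomial-time bound known to us is of order $\varepsilon^{3/4}$. We construct leverage weights from a statistic whose mean on clean data remains zero after weighting, whatever the covariance. Suppose that the covariance is well conditioned, the errors have median zero and enough mass near zero, $\varepsilon$ is below a constant, and at most $s$ coefficients are nonzero. If $n$ exceeds $\min(s^4,p^2)/\varepsilon^2$ by logarithmic factors, the weighted LAD-LASSO runs in polynomial time and has error $O(\varepsilon)$ when outliers are added. Its error is $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ when clean rows may also be deleted. Under additions, and with a polynomial sample size, error $O(\varepsilon)$ also holds for every design of known law that has bounded covariance and satisfies a small-ball condition. For Gaussian designs and sufficiently large nonzero coefficients, thresholding selects the true variables, and a final MM bridge step preserves the order of the error.

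*Keywords*: Bridge regression, Contamination, LAD-LASSO, Leverage points, MM estimator, Polynomial time, Variable selection.

## 1 Introduction

Suppose that the clean observations follow the model

$$y_i=x_i^T\beta_0+e_i,\qquad i=1,\dots,n, \tag{1}$$

where $\beta_0\in R^p$ has at most $s$ nonzero entries and the errors have scale $\sigma$. Write $r_i(\beta)=y_i-x_i^T\beta$. The MM bridge regression (MM-BR) estimator of Arslan (2015) minimizes

$$\hat\sigma^2\sum_i\rho_1\big(r_i(\beta)/\hat\sigma\big)+\lambda_n\sum_j|\beta_j|^\gamma, \tag{2}$$

where $\rho_1$ is a bounded loss as in Yohai (1987). Arslan studies it for fixed $p$, and simulates it with correlated Gaussian predictors, Student and Cauchy errors, and added leverage points. The case $p>n$ is left open because the robust starting value is then unavailable. Smucler and Yohai (2017) developed the asymptotic theory further. We ask how accurate an estimator can be in this setting if $p$ may exceed $n$ and the running time must be polynomial.

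Without the restriction on time, the answer is known. A fraction $\varepsilon$ of outliers forces an error of order $\sigma\varepsilon$, and estimators based on regression depth attain this order (Gao, 2020). No polynomial-time algorithm is known for them. The classical estimators are less accurate. The maximum bias of MM estimators is of order $\sqrt\varepsilon$, and the sensitivity of the usual generalized M estimators grows with $\sqrt p$ (Martin et al., 1989; He and Simpson, 1993; Berrendero et al., 2007).

Many polynomial-time methods use the filter of Diakonikolas et al. (2016). For Gaussian designs with unknown covariance and $n$ of order $p^2/\varepsilon^2$, up to logarithms, Diakonikolas, Kong and Stewart (2019) obtained error $O(\sigma\varepsilon\log(1/\varepsilon))$. Pensia et al. (2020) filtered the predictors and then minimized a convex robust loss, and we follow this two-step plan. For designs with $k$ bounded moments, they and Bakshi and Prasad (2021) obtained errors of order $\varepsilon^{1-1/k}$ under further conditions.

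The optimal order $\varepsilon$ was reached in Huber's contamination model by Diakonikolas et al. (2023), and for sparse coefficients by Diakonikolas et al. (2024). Both regression theorems assume identity covariance and normal errors. The related algorithm of Diakonikolas et al. (2018) for an unknown covariance takes quasi-polynomial time.

The closest work is that of Liu and Novikov (2024), who treat sparse regression with unknown covariance. For Gaussian designs they obtain error $O(\sigma\varepsilon^{3/4})$ from about $s^4/\varepsilon^3$ observations when a fraction $\varepsilon$ of the rows is replaced. They also cover designs and errors that we do not. For the different problem of estimating a sparse Gaussian mean, Diakonikolas et al. (2022) come within logarithmic factors of $\varepsilon$. Statistical query lower bounds suggest that the powers $s^4$ and $p^2$ in the sample size are needed for error $o(\sqrt\varepsilon)$ (Diakonikolas, Kong and Stewart, 2019; Liu and Novikov, 2024).

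For well-conditioned Gaussian designs and small $\varepsilon$, we lower $\varepsilon^{3/4}$ to the optimal $\varepsilon$ under additions, and to $\varepsilon\sqrt{\log(1/\varepsilon)}$ under replacements. About $\min(s^4,p^2)/\varepsilon^2$ observations suffice. The estimator is the weighted LAD-LASSO of Arslan (2012) with new weights.

The idea is as follows. A filter usually compares a weighted moment of the data with a reference value. Downweighting clean rows disturbs this comparison, so very few clean rows may be lost. We use a statistic that changes sign under a transformation which preserves both the clean distribution and the weights inside the statistic. The filter can then sacrifice a constant fraction of the clean weight, and can continue until the weighted outliers have bounded leverage.

For Gaussian rows, the transformation is the rotation of two observations by 45 degrees, familiar from the Kac–Bernstein characterization of the normal law. For a design of known law, it is an exchange with a simulated row, in the spirit of knockoffs (Candès et al., 2018).

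Section 2 defines the estimator and states its properties. Section 3 gives the algorithm for the weights, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Regression Estimation with Contrast Weights

### 2.1 Model and Assumptions

We draw $n$ independent, identically distributed clean observations from (1). An adversary inspects them and acts in one of two ways.

- Under *addition*, it inserts at most $\varepsilon n$ arbitrary rows $(x,y)$. We then put $\theta=1$.
- Under *replacement*, it may also delete at most $\varepsilon n$ clean rows. We then put $\theta=\sqrt{\log(1/\varepsilon)}$.

We receive the resulting $N$ rows in arbitrary order. The upper bounds $\varepsilon$ and $s$, with $1\le s\le p$, are given. Put $\ell=\log(np)$, and fix a known constant $a\in(0,1/4]$.

A1: The error $e$ is independent of $x$. For some $\sigma>0$, its distribution function satisfies $F(t)\ge\frac12+at/\sigma$ and $F(-t)\le\frac12-at/\sigma$ for $0<t\le\sigma$.

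A2: $E(xx^T)\preceq I$, and $P(|x^Tu|\ge a)\ge a$ for every unit vector $u$.

Assumption A1 requires no moments and covers normal, Student and Cauchy errors. If $x\sim N(0,\Sigma)$, then A2 holds whenever $4a^2I\preceq\Sigma\preceq I$. After rescaling, this includes the design $\Sigma_{ij}=0.5^{|i-j|}$ of Arslan (2015). No bound on $\|\beta_0\|_2$ is assumed.

The constants $\varepsilon_0,A_0,A_1,A_2,C_0$ below depend only on $a$. So do $c$ and $C$, which may change from line to line.

### 2.2 The Weighted Estimator

Let $W(u)=(1+u)^{-2}$ for $u\ge0$. Each of our two constructions has a convex set $\mathcal T$ and a collection of *units* $\alpha$. Each unit carries two linear functions $U_\alpha,V_\alpha$ on $\mathcal T$. The weights are determined by an element $H\in\mathcal T$.

*Gaussian design.* Let $\mathcal T$ consist of the arrays $T=(T_{jklm})$ such that

- $T$ is invariant under all permutations of its indices;
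- the $p^2\times p^2$ matrix $(T_{(jk),(lm)})$ is positive semidefinite with trace at most 1;
- $\sum|T_{jklm}|\le s^2$.

This is a fourth-order version of the relaxation of d'Aspremont et al. (2007). Write $T(x,x')=\sum T_{jklm}x_jx_kx'_lx'_m$ and $T(x)=T(x,x)$.

Let $K=4\sqrt{\log(Np)}$ and $I_i=1\{\|x_i\|_\infty\le K\}$. The units are the ordered pairs $i\ne j$, with

$$\begin{aligned}U_{ij}(T)&=I_iI_j\{T(x_i)+T(x_j)+2T(x_i,x_j)\},\\ V_{ij}(T)&=I_iI_j\{T(x_i)+T(x_j)-6T(x_i,x_j)\}.\end{aligned} \tag{3}$$

Put $M=N^2$, $B=4s^2K^4$ and $w_i=I_iW(H(x_i))$.

*Known design.* Suppose that we can draw from the law of $x$, or have $N$ independent clean rows without responses. After receiving the data, attach such a row $\tilde x_i$ to each observation.

Let $\mathcal T$ consist of the positive semidefinite $p\times p$ matrices with trace at most 1 and $\sum|T_{jk}|\le s$. Write $T(x)=x^TTx$. Choose $K\ge1$ with $P(\|x\|_\infty>K)\le a/8$. Under A2, $K=\sqrt{8p/a}$ always qualifies.

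Let $I_i=1\{\|x_i\|_\infty\le K,\ \|\tilde x_i\|_\infty\le K\}$. The units are the single indices $i$, with

$$U_i(T)=I_i\{T(x_i)+T(\tilde x_i)\},\qquad V_i(T)=I_i\{T(x_i)-T(\tilde x_i)\}. \tag{4}$$

Put $M=N$, $B=2sK^2$ and $w_i=I_iW(U_i(H))$.

*The contrast.* In both cases define

$$D(H,T)=\frac1M\sum_\alpha W(U_\alpha(H))\,V_\alpha(T). \tag{5}$$

For a unit made of clean rows, with the indicators omitted in (3), we shall show that

$$E\big[W(U(H))\,V(T)\big]=0\qquad\text{for all }H,T\in\mathcal T. \tag{6}$$

Let $\Gamma=A_1\varepsilon\theta^4$. The algorithm of Section 3 finds a small $H$ with $\max_TD(H,T)\le2\Gamma$. With the corresponding weights, let

$$\hat\beta\in\arg\min_\beta\Big\{\frac1N\sum_{i=1}^Nw_i|r_i(\beta)|+\frac{A_2\varepsilon\theta}{\sqrt s}\|\beta\|_1\Big\}. \tag{7}$$

Neither the weights nor (7) use $\sigma$, and no covariance matrix is estimated.

### 2.3 Properties of the Estimator

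*Unknown covariance.* Our main result is the following.

**Theorem 1.** *Let $x\sim N(0,\Sigma)$ with $\Sigma$ unknown. Suppose that A1 and A2 hold, that $0<\varepsilon\le\varepsilon_0$, and that*

$$n\ge A_0\min(s^4,p^2)\,\ell^9/\varepsilon^2. \tag{8}$$

*The estimator (7), with the Gaussian construction, is computable in polynomial time. Under either form of contamination, with probability at least $1-1/n$,*

$$\|\hat\beta-\beta_0\|_2\le R,\qquad\|\hat\beta-\beta_0\|_1\le\sqrt s\,R,\qquad\text{where }R=C_0\sigma\varepsilon\theta. \tag{9}$$

In Huber's model the rows are independent draws from $(1-\varepsilon)P+\varepsilon Q$, where $P$ is the clean law and $Q$ is arbitrary. Given which rows are clean, this is, with high probability, addition at level $2\varepsilon$. When the sample is larger than $p^2$, a preliminary change of coordinates removes all conditions on the eigenvalues of $\Sigma$.

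**Corollary 1.** *In Huber's model, let $x\sim N(0,\Sigma)$ with an arbitrary unknown nonsingular $\Sigma$, and let $\beta_0\in R^p$ be arbitrary. Suppose that A1 holds, $0<\varepsilon\le\varepsilon_0/2$, and $N\ge Cp^2\varepsilon^{-2}\log^C(p/\varepsilon)$. Then a polynomial-time estimator satisfies $\|\Sigma^{1/2}(\hat\beta-\beta_0)\|_2\le C\sigma\varepsilon$ with probability at least $0.8$.*

*Heavy-tailed designs.* If the law of the design is available, it need not have moments beyond the second.

**Theorem 2.** *Let the design have any law satisfying A2, and use the known-design construction. Suppose that A1 holds, that $0<\varepsilon\le\varepsilon_0$, and that contamination is by addition. Put*

$$\mu=\max\Big\{1,\sup_{\|u\|_2=1}E(x^Tu)^4\Big\}\in[1,\infty],\qquad L=\min(sK^2,\mu/\varepsilon).$$

*If $n\ge A_0K^4s^2L^2\ell/\varepsilon^2$, then (7) is computable in polynomial time. With probability at least $1-1/n$, it satisfies (9) with $R=C_0\sigma\varepsilon$.*

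The order $\sigma\varepsilon$ is optimal for every design satisfying A2, by a standard two-point argument (Chen et al., 2018). With $N(0,\sigma^2)$ errors, the clean laws for $\beta_0=0$ and $\beta_0=(\sigma\varepsilon,0,\dots,0)^T$ are within total variation distance $\varepsilon$. They therefore produce the same mixture for suitable choices of $Q$. In Huber's model, no sample size can guarantee an error below $\sigma\varepsilon/2$, or the correct selection of coefficients of size $\sigma\varepsilon$.

*Variable selection and the MM bridge step.* We now use $\hat\beta$ to start MM-BR when $p$ may exceed $n$. This step takes $\sigma$ as given. It needs one more assumption, which holds for the bisquare loss with normal or Student errors when $a$ is small enough.

A3: The loss $\rho_1$ is Lipschitz with constant $1/a$, and for all $t$,
$$a\min(t^2,1)\le E\{\rho_1(e/\sigma-t)-\rho_1(e/\sigma)\}\le t^2/a.$$

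Let $\hat S=\{j:|\hat\beta_j|>R\}$. Let $\tilde\beta$ equal $\hat\beta$ on $\hat S$ and zero elsewhere, and define

$$L^w(\beta)=\sigma^2\sum_{i=1}^Nw_i\,\rho_1\big(r_i(\beta)/\sigma\big)+\lambda_n\sum_j|\beta_j|^\gamma. \tag{10}$$

**Theorem 3.** *Assume A3 and the conditions of Theorem 1. Suppose that all nonzero coefficients exceed $2R$ in absolute value, that $0<\gamma\le1$, and that $0\le\lambda_n\le NR^{2-\gamma}/\sqrt s$. With probability at least $1-1/n$, the following hold.*

*(i) $\hat S$ is the support of $\beta_0$.*

*(ii) Every $\check\beta$ supported on $\hat S$ with $\|\check\beta-\tilde\beta\|_2\le\sigma/2$ and $L^w(\check\beta)\le L^w(\tilde\beta)$ satisfies $\|\check\beta-\beta_0\|_2\le CR$.*

*(iii) If no row was added or deleted, all weights equal 1. The criterion (10) on $\hat S$ is then the MM-BR criterion (2), with scale $\sigma$, on the true variables.*

## 3 Algorithm to Compute the Weights

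Start with $H_0=0$. For $t=0,1,\dots,\lfloor B\rfloor$, carry out the following steps.

1. Find $T_t\in\mathcal T$ with $D(H_t,T_t)\ge\max_{T\in\mathcal T}D(H_t,T)-\Gamma$.
2. If $D(H_t,T_t)\le\Gamma$, stop and return $H=H_t$.
3. Otherwise put $H_{t+1}=H_t+T_t/B$.

If the loop ends without stopping, return $H=0$. Lemma 4 shows that, with high probability, this does not happen.

Since $D$ is linear in $T$, Step 1 is a semidefinite program of polynomial size with bounded coefficients. The required accuracy $\Gamma$ is at least $1/n$ under the conditions of our theorems. There are at most $B+1$ such programs, followed by the linear program (7). This gives the stated running time, where, as is customary, we disregard the rounding of real inputs.

For the MM bridge step, any descent method for (10) may be run from $\tilde\beta$ on the variables in $\hat S$, and stopped before it leaves the ball in Theorem 3(ii). One choice is the local quadratic approximation used by Arslan (2015), with its observation weights multiplied by $w_i$. A global minimum is not needed.

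## 4 Conclusions and discussion

For well-conditioned Gaussian designs, neither an unknown covariance nor Cauchy errors prevent a polynomial-time sparse estimator from having the optimal error under added leverage points. The same order is attainable for heavy-tailed designs satisfying A2 whose law is known. Both results rest on (6), which keeps the test for remaining outliers valid after many clean rows have been downweighted.

Several limitations remain. The constant $\varepsilon_0$ is small, so we do not claim a high breakdown point. The semidefinite programs are large, and we report no numerical study. We have not shown that the factor $\sqrt{\log(1/\varepsilon)}$ is necessary under replacement. Finally, the theorems do not cover designs that are neither Gaussian nor of known law.

## Appendix

Put $\|v\|_*=\max(\|v\|_2,\|v\|_1/\sqrt s)$ and $\mathcal V=\{v:\|v\|_*\le1\}$. If $v\in\mathcal V$, then $v^{\otimes4}$ belongs to $\mathcal T$ in the Gaussian construction, and $vv^T$ does so in the known-design construction.

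Let $O$ be the set of inserted rows, $G$ the set of observed clean rows, and $G^-$ the set of deleted rows. A unit is *clean* if it contains no row of $O$, and *dirty* otherwise. Split (5) accordingly as $D=D^{\rm cl}+D^{\rm di}$.

The symbol $P_n$ averages over all $n$ original clean observations. For a clean observation, $w_H$ denotes $W(H(x))$ in the Gaussian construction and $I\,W(U(H))$ in the other. Expectations involving $w_H$ are over a fresh observation, with $H$ held fixed. We take $\varepsilon_0\le1/65$, so that $|O|/N\le\varepsilon/(1-\varepsilon)\le1/64$.

We use three standard tools. Let $z_1,\dots,z_k$ be independent with law $P$ and empirical measure $P_k$. Let $\xi_i$ be independent random signs, and put

$$\mathcal R(\mathcal F)=\Big\|\sup_{f\in\mathcal F}\Big|\frac1k\sum_i\xi_if(z_i)\Big|\Big\|_{L^\ell}.$$

- *Symmetrization and contraction* (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). The $L^\ell$ norm of $\sup_f|(P_k-P)f|$ is at most $2\mathcal R(\mathcal F)$. Composing the functions with 1-Lipschitz maps that vanish at zero, and may depend on $z_i$, at most doubles $\mathcal R$.
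- *Khintchine's inequality for matrices* (Lust-Piquard and Pisier, 1991). For fixed symmetric $d\times d$ matrices $Y_i$ and $q\ge2$, the operator norm of $\sum\xi_iY_i$ has $L^q$ norm at most $C\sqrt q\,d^{1/q}\|\sum Y_i^2\|^{1/2}$.
- *Hypercontractivity* (Janson, 1997, Chapter 5). A polynomial $f$ of degree at most four in Gaussian variables satisfies $\|f\|_{L^q}\le Cq^2\|f\|_{L^1}$ for $q\ge2$.

We also use the elementary bound

$$E(|f|-J)_+\le J\big(\|f\|_{L^q}/J\big)^q,\qquad J>0. \tag{11}$$

**Lemma 1.** *In both constructions, $|V_\alpha|\le U_\alpha\le B$ on $\mathcal T$, and (6) holds. In the Gaussian construction, for $T\in\mathcal T$ and $q\ge2$,*

$$0\le T(x,x')\le\tfrac12\{T(x)+T(x')\},\qquad ET(x)\le3,\qquad\|T(x)\|_{L^q}\le Cq^2, \tag{12}$$

*where the first statement holds for all vectors and the other two concern a clean row.*

*Proof.* For a known design, $0\le T(x)\le s\|x\|_\infty^2$. Exchanging $x$ and $\tilde x$ preserves their joint law, preserves $U$, and changes the sign of $V$. This proves both claims in that case.

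In the Gaussian case, regard $T$ as a $p^2\times p^2$ matrix. By symmetry,

$$T(x,x')=(x\otimes x')^TT(x\otimes x')=(x\otimes x)^TT(x'\otimes x').$$

The first expression is nonnegative, and the second is at most $\sqrt{T(x)T(x')}$. This gives the first part of (12), and hence $|V|\le U\le2T(x)+2T(x')$. Since $T(x)\le s^2\|x\|_\infty^4$, we have $U_\alpha\le B$.

The formula for Gaussian fourth moments gives $ET(x)=3\operatorname{tr}\{T(\Sigma\otimes\Sigma)\}\le3$. Hypercontractivity gives the last part of (12).

Let $x^\pm=(x\pm x')/\sqrt2$. For independent clean rows, $(x^+,x^-)$ has the same law as $(x,x')$. Take $T=v^{\otimes4}$ and put $\zeta=v^Tx+\mathrm i\,v^Tx'$. Then

$$U(T)=|\zeta|^4,\qquad V(T)=\operatorname{Re}\zeta^4.$$

Passing to $(x^+,x^-)$ replaces $\zeta$ by $\exp(\mathrm i\pi/4)\bar\zeta$. It therefore preserves $U(T)$ and changes the sign of $V(T)$. The arrays $v^{\otimes4}$ span all symmetric arrays, so the same is true for every $T$. This proves (6). ∎

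**Lemma 2.** *Let $\mathcal F$ be a class of nonnegative functions and $\mathcal G$ a class of integrable functions. For every $J>0$,*

$$\Big\|\sup_{f\in\mathcal F,\,g\in\mathcal G}\big|(P_k-P)[W(f)g]\big|\Big\|_{L^\ell}\le C\Big\{J\,\mathcal R(\mathcal F)+\mathcal R(\mathcal G)+\sup_{g\in\mathcal G}P(|g|-J)_+\Big\}.$$

*Proof.* Let $u=1-W(f)\in[0,1]$. This is a 2-Lipschitz function of $f$ that vanishes at zero. Let $g_J$ be $g$ clipped to $[-J,J]$. Then

$$W(f)g=g-\frac J4\big\{(u+g_J/J)^2-(u-g_J/J)^2\big\}-u(g-g_J).$$

The first term contributes at most $2\mathcal R(\mathcal G)$. Squaring is 4-Lipschitz on $[-2,2]$, so by repeated contraction the second term contributes at most $C\{J\mathcal R(\mathcal F)+\mathcal R(\mathcal G)\}$. For the third term,

$$\big|(P_k-P)[u(g-g_J)]\big|\le2P(|g|-J)_++\big|(P_k-P)(|g|-J)_+\big|.$$

Symmetrization and contraction bound the contribution of the last term by $4\mathcal R(\mathcal G)$. ∎

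**Lemma 3.** *Assume the conditions of Theorem 1 or Theorem 2, with $A_0$ large enough. There is a universal constant $c_1$ such that (a)–(c) hold with probability at least $1-5(np)^{-2}$.*

*(a) $|D^{\rm cl}(H,T)|\le c_1\varepsilon\theta^4$ for all $H,T\in\mathcal T$.*

*(b) In the Gaussian case, $I_i=1$ for every clean row. Moreover, $P_nT(x)\le4$ and $n^{-1}\sum_{i\in G^-}T(x_i)\le c_1\varepsilon\theta^4$ for all $T\in\mathcal T$.*

*(c) In the known-design case, $N^{-1}\sum_{i\in O}I_iT(\tilde x_i)\le c_1\varepsilon$ for all $T\in\mathcal T$.*

*In addition, for each fixed 1-Lipschitz function $\rho$ and each fixed $r>0$, the following holds with probability at least $1-(np)^{-2}$.*

*(d) $\big|(P_n-P)\big[w_H\{\rho(e-x^T\Delta)-\rho(e)\}\big]\big|\le\varepsilon r$ for all $H\in\mathcal T$ and $\|\Delta\|_*\le r$.*

*Proof.* We repeatedly use Markov's inequality in this form: a variable with $L^\ell$ norm at most $\varepsilon/8$ exceeds $\varepsilon$ with probability at most $(np)^{-2}$.

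*Gaussian case, step 1: the class of quartic forms.* Let $\lfloor n/2\rfloor\le k\le n$ and $\mathcal Q=\{x\mapsto T(x):T\in\mathcal T\}$. We claim that

$$\mathcal R(\mathcal Q)\le C\min(s^2,p)\,\ell^{5/2}/\sqrt n. \tag{13}$$

By the scalar Khintchine inequality and Minkowski's inequality, each entry of $k^{-1}\sum\xi_ix_i^{\otimes4}$ has $L^\ell$ norm at most $C\ell^{5/2}/\sqrt n$. Taking the maximum over the entries costs a factor $p^{4/\ell}\le C$. The constraint $\sum|T_{jklm}|\le s^2$ now gives (13) with $s^2$.

Suppose next that $p<s^2$. Let $b=\operatorname{vec}\Sigma$, $\phi=x\otimes x-b$ and $\psi=(\phi^T,1)^T$. Then

$$T(x)=\phi^TT\phi+2\phi^TTb+b^TTb.$$

Here $b^TTb=\operatorname{tr}\{T(\Sigma\otimes\Sigma)\}\le1$, and $\|Tb\|_2^2\le\|T\|\,b^TTb\le1$. Hence $\mathcal R(\mathcal Q)\le4X$, where $X$ is the $L^\ell$ norm of $\|k^{-1}\sum\xi_i\psi_i\psi_i^T\|$.

We have $E\psi\psi^T\preceq2I$, and the $L^{2\ell}$ norm of $\max_i\|\psi_i\|_2$ is at most $Cp\ell$. Following Rudelson (1999), apply the matrix Khintchine inequality given the $\psi_i$, then the Cauchy–Schwarz inequality, and then symmetrization to $k^{-1}\sum\psi_i\psi_i^T$. This gives

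$$X\le C\,p\,\ell^{3/2}n^{-1/2}(2+2X)^{1/2}.$$

By (8), the factor before the last square root is at most 1. Thus $X\le Cp\ell^{3/2}/\sqrt n$, which completes the proof of (13).

*Step 2: statement (b).* Since $K\ge4\sqrt{\log(np/2)}$, the normal tail bound gives the claim about $I_i$. The bound $P_nT(x)\le4$ follows from (8), (12) and (13).

Under addition, $G^-$ is empty. Under replacement, let $J_0=C\log^2(1/\varepsilon)$ with $C$ large. By (11) and (12) with $q=\log(1/\varepsilon)$, we have $E(T(x)-J_0)_+\le\varepsilon J_0$. By contraction and (13), with the required probability $P_n(T(x)-J_0)_+$ is within $\varepsilon$ of its mean for all $T$. Therefore

$$\frac1n\sum_{i\in G^-}T(x_i)\le\varepsilon J_0+P_n(T(x)-J_0)_+\le2\varepsilon J_0+\varepsilon.$$

*Step 3: statement (a).* We omit the indicators, which equal 1 by (b). We have

$$6T(x,x')=2T(x^+)+2T(x^-)-T(x)-T(x').$$

Thus $U(T)$ and $V(T)$ are fixed linear combinations of the values of $T$ at four $N(0,\Sigma)$ vectors. On $k=\lfloor n/2\rfloor$ disjoint pairs of rows, both classes therefore satisfy the bound (13).

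Apply Lemma 2 to these classes with $J=C\ell^2$. By (11) and (12), the tail term is at most $J\exp(-\ell)\le C\ell^2/n$. In view of (6), the $L^\ell$ norm of $\sup_{H,T}|P_k[W(U(H))V(T)]|$ is at most

$$C\min(s^2,p)\,\ell^{9/2}/\sqrt n\le\varepsilon/8.$$

The average over all ordered pairs of the $n$ clean rows is the mean, over permutations of the rows, of such averages over disjoint pairs. By the triangle inequality, it satisfies the same $L^\ell$ bound. Hence, with the required probability, it is at most $\varepsilon$ in absolute value for all $H$ and $T$.

Since $|V_{ij}(T)|\le2T(x_i)+2T(x_j)$, removing the pairs that meet $G^-$ changes the sum by at most

$$4n\sum_{i\in G^-}T(x_i)+4|G^-|\,nP_nT(x)\le Cn^2\varepsilon\theta^4.$$

This proves (a).

*Step 4: statement (d).* For $v\in\mathcal V$, let $g_v=\{\rho(e-rx^Tv)-\rho(e)\}/r$. Then $|g_v|\le|x^Tv|$. By contraction and $\|v\|_1\le\sqrt s$, this class has $\mathcal R\le C\ell\sqrt{s/n}$. Note that $\sqrt s\le\min(s^2,p)$. Lemma 2, with $\mathcal F=\mathcal Q$ and $J=C\ell^2$, now gives (d).

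*Known-design case.* The clean triples $(x_i,e_i,\tilde x_i)$ are independent and identically distributed. The entrywise argument of Step 1 shows that the classes $\{U(H)\}$, $\{V(T)\}$ and $\{Ig_v\}$ all have $\mathcal R\le CsK^2\sqrt{\ell/n}$.

Every $g$ in the last two classes satisfies $|g|\le sK^2$. It also satisfies $Eg^2\le2\mu$, because the spectral decomposition of $T$ and Jensen's inequality give $ET(x)^2\le\mu$.

Take $J=C'L$ with $C'$ large. If $L=sK^2$, the tail term in Lemma 2 is zero. Otherwise it is at most $Eg^2/J\le2\varepsilon/C'$. Lemma 2, (6) and the condition on $n$ now give (a) and (d).

Given the observed data, the $\tilde x_i$ with $i\in O$ are at most $\varepsilon n$ independent clean rows. Apply Hoeffding's inequality to each entry of $\sum_{i\in O}\tilde x_i\tilde x_i^T1\{\|\tilde x_i\|_\infty\le K\}$. With probability at least $1-(np)^{-2}$, for all $T$,

$$\sum_{i\in O}I_iT(\tilde x_i)\le|O|+CsK^2\sqrt{n\ell}\le2\varepsilon n.$$

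This proves (c). ∎

Fix $\tau=a/32$ and $A_1=\max(2c_1,12/\tau)$.

**Lemma 4.** *If (a)–(c) of Lemma 3 hold, the algorithm stops in Step 2 with $H\in\tau\mathcal T$. Moreover, $Ew_H\ge1-a/2$, and for all $v\in\mathcal V$,*

$$\frac1n\sum_{i\in O}w_i|x_i^Tv|+\frac1n\sum_{i\in G^-}|x_i^Tv|\le C\varepsilon\theta. \tag{14}$$

*Proof. Termination.* Let

$$\Phi_t=\frac1M\sum_{\alpha\text{ dirty}}\frac1{1+U_\alpha(H_t)}.$$

Then $0\le\Phi_t\le2|O|/N\le3\varepsilon$. For $u\ge0$ and $0\le d\le1$,

$$\frac1{1+u}-\frac1{1+u+d}\ge\frac d2W(u).$$

Suppose that $H_t\in\mathcal T$ and that an update is made. Take $d=U_\alpha(T_t)/B$, and use $U_\alpha\ge V_\alpha$ and $|D^{\rm cl}|\le\Gamma/2$. This gives

$$\Phi_t-\Phi_{t+1}\ge\frac{D^{\rm di}(H_t,T_t)}{2B}\ge\frac{\Gamma}{4B}.$$

Since $\mathcal T$ is convex and contains zero, $H_t\in(t/B)\mathcal T$. By induction, the number of updates never exceeds $12B\varepsilon/\Gamma\le\tau B$. The algorithm therefore stops with $H\in\tau\mathcal T$ and $\max_TD(H,T)\le2\Gamma$. In particular,

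$$D^{\rm di}(H,T)\le3\Gamma\qquad\text{for all }T\in\mathcal T. \tag{15}$$

*Clean weights.* We have $W(u)\ge1-2u$. Hence $E(1-w_H)\le6\tau$ in the Gaussian case, and $E(1-w_H)\le a/4+4\tau$ in the known-design case. Both bounds are at most $a/2$.

*Leverage in the known-design case.* Put $u_i=x_i^Tv$. By (15) with $T=vv^T$, and by (c),

$$N^{-1}\sum_{i\in O}w_iu_i^2\le3\Gamma+c_1\varepsilon\le C\varepsilon.$$

Since $G^-$ is empty, the Cauchy–Schwarz inequality gives (14).

*Leverage in the Gaussian case.* Take $T=v^{\otimes4}$, $u_i=x_i^Tv$, and $Z=N^{-1}\sum_{i\in O}w_iu_i^4$. Rows with $I_i=0$ contribute neither to $Z$ nor to $D$, so we ignore them. Write $W_{ij}=W(U_{ij}(H))$. By (12),

$$\max\{H(x_i),H(x_j)\}\le U_{ij}(H)\le2H(x_i)+2H(x_j),$$

and so $w_iw_j/4\le W_{ij}\le\min(w_i,w_j)$. Also, $V_{ij}=u_i^4+u_j^4-6u_i^2u_j^2$.

For $i\in O$ and $j\in G$, the bound $V_{ij}\ge u_i^4/2-17u_j^4$ gives

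$$W_{ij}V_{ij}\ge\tfrac18w_iw_ju_i^4-17u_j^4.$$

For $i,j\in O$, the bound $V_{ij}\ge-2(u_i^4+u_j^4)$ gives

$$W_{ij}V_{ij}\ge-2(w_iu_i^4+w_ju_j^4).$$

Summing over the dirty ordered pairs, we get

$$D^{\rm di}(H,T)\ge\frac Z4\cdot\frac1N\sum_{j\in G}w_j-34\frac{|O|}N\cdot\frac1N\sum_{j\in G}u_j^4-4\frac{|O|}NZ.$$

By (b), $N^{-1}\sum_{j\in G}u_j^4\le5$ and

$$\frac1N\sum_{j\in G}w_j\ge\frac{1-\varepsilon-8\tau}{1+\varepsilon}\ge\frac12.$$

Since $|O|/N\le1/64$, it follows that $D^{\rm di}(H,T)\ge Z/16-C\varepsilon$. Together with (15), this yields $Z\le C\varepsilon\theta^4$. By Hölder's inequality,

$$\frac1N\sum_{i\in O}w_i|u_i|\le(|O|/N)^{3/4}Z^{1/4}\le C\varepsilon\theta.$$

The sum over $G^-$ is bounded in the same way, using (b). ∎

*Proof of Theorems 1 and 2.* The running time was established in Section 3. For a 1-Lipschitz loss $\rho$, put $h_\rho(u)=E\{\rho(e-u)-\rho(e)\}$ and

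$$\Lambda_\rho(\Delta)=\frac1n\sum_{i=1}^Nw_i\big\{\rho(r_i(\beta_0+\Delta))-\rho(r_i(\beta_0))\big\}.$$

The observed sum equals the sum over all original clean rows, plus the sum over $O$, minus the sum over $G^-$. Lemma 3(d), (14) and the independence of the errors therefore give

$$\big|\Lambda_\rho(\Delta)-E[w_Hh_\rho(x^T\Delta)]\big|\le C_1\varepsilon\theta r\qquad\text{for }\|\Delta\|_*\le r, \tag{16}$$

where $C_1\ge1$ depends only on $a$.

Set $A_2=5C_1$ and $C_0=400C_1/a^4$. Choose $\varepsilon_0$ so small that $R\le\sigma/2$. We use (16) with $\rho(u)=|u|$ and $r=R$. It holds with probability at least $1-6(np)^{-2}\ge1-1/n$.

By A1,

$$h_\rho(u)=\int_0^u(2F(t)-1)\,dt\ge a\min(u^2,\sigma^2)/\sigma.$$

By A2 and Lemma 4, $E[w_H1\{|x^T\Delta|\ge a\|\Delta\|_2\}]\ge a/2$. Hence

$$E[w_Hh_\rho(x^T\Delta)]\ge\frac{a^4}{2\sigma}\|\Delta\|_2^2\qquad\text{for }\|\Delta\|_2\le\sigma. \tag{17}$$

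Let $\|\Delta\|_*=R$. Let $\Psi(\Delta)$ be $N/n$ times the increase in the objective (7) from $\beta_0$ to $\beta_0+\Delta$. Note that $1/2\le N/n\le2$. We show that $\Psi(\Delta)>0$.

If $\|\Delta\|_2<R/4$, then $\|\Delta\|_1=\sqrt sR$. By sparsity,

$$\|\beta_0+\Delta\|_1-\|\beta_0\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2\ge\sqrt sR/2.$$

Thus (16) and (17) give $\Psi(\Delta)\ge(A_2/4-C_1)\varepsilon\theta R>0$.

If $\|\Delta\|_2\ge R/4$, we use $\|\beta_0+\Delta\|_1-\|\beta_0\|_1\ge-\sqrt sR$. Then

$$\Psi(\Delta)\ge\frac{a^4R^2}{32\sigma}-(C_1+2A_2)\varepsilon\theta R=\Big(\frac{400}{32}-11\Big)C_1\varepsilon\theta R>0.$$

The function $\Psi$ is convex, vanishes at zero, and is positive on $\{\|\Delta\|_*=R\}$. Every minimizer therefore satisfies $\|\Delta\|_*<R$, which proves (9). ∎

*Proof of Corollary 1.* Split the sample into two halves. With probability at least $0.99$, in each half the number of outliers is at most $2\varepsilon$ times the number of clean rows.

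We use the following result of Diakonikolas et al. (2017). Take a sample from $N(0,\Sigma)$ of size $p^2\varepsilon^{-2}\operatorname{polylog}(p/\varepsilon)$, with a fraction $\varepsilon$ replaced arbitrarily. With probability at least $0.9$, a polynomial-time algorithm returns $\hat\Sigma$ such that

$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F=O(\varepsilon\log(1/\varepsilon)).$$

Apply it at level $2\varepsilon$ to the predictors of the first half. For small $\varepsilon_0$, we obtain $\Sigma/2\preceq\hat\Sigma\preceq3\Sigma/2$.

Condition on the first half, and on which rows of the second half are clean. The clean vectors $(2\hat\Sigma)^{-1/2}x_i$ of the second half are independent Gaussian vectors, with covariance between $I/3$ and $I$. They satisfy A2.

Apply Theorem 1 to the transformed second half, with $s=p$ and addition at level $2\varepsilon$, and transform back. This gives $\|(2\hat\Sigma)^{1/2}(\hat\beta-\beta_0)\|_2\le2C_0\sigma\varepsilon$. Since $2\hat\Sigma\succeq\Sigma$, the result follows. ∎

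*Proof of Theorem 3.* Part (i) follows from $\|\hat\beta-\beta_0\|_\infty\le R$. It implies $\|\tilde\beta-\beta_0\|_2\le R$.

For (iii), there are no dirty units, so Lemma 3(a) gives $D(0,T)\le\Gamma$ for every $T$. The algorithm returns $H=0$, and every $I_i$ equals 1 by Lemma 3(b).

For (ii), take $\rho(u)=a\sigma\rho_1(u/\sigma)$. By A3, this loss is 1-Lipschitz and

$$a^2\min(u^2,\sigma^2)/\sigma\le h_\rho(u)\le u^2/\sigma.$$

Arguing as for (17), and using A2 for the upper bound, we obtain

$$c\|\Delta\|_2^2/\sigma\le E[w_Hh_\rho(x^T\Delta)]\le\|\Delta\|_2^2/\sigma\qquad\text{for }\|\Delta\|_2\le\sigma.$$

Apply (16) at the radii $2^kR$, for $0\le k\le\lceil\log_2(\sigma/R)\rceil$. There are at most $2+\log_2n$ of them, so the total failure probability remains below $1/n$. On vectors supported on $\hat S$, the norms $\|\cdot\|_*$ and $\|\cdot\|_2$ agree.

Let $d=\|\check\beta-\beta_0\|_2$. Then $d\le\sigma/2+R\le\sigma$, and we may assume that $d\ge R$. The preceding bounds give

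$$\Lambda_\rho(\check\beta-\beta_0)-\Lambda_\rho(\tilde\beta-\beta_0)\ge\frac{cd^2-R^2}\sigma-C_1\varepsilon\theta(2d+R)\ge\frac{cd^2-4Rd}\sigma. \tag{18}$$

For $t>0$, $t'\ge0$ and $0<\gamma\le1$, we have $t^\gamma-t'^\gamma\le t^{\gamma-1}|t-t'|$. Since $|\tilde\beta_j|>R$ on $\hat S$,

$$\lambda_n\sum_j\big(|\tilde\beta_j|^\gamma-|\check\beta_j|^\gamma\big)\le\lambda_nR^{\gamma-1}\sqrt s\,(d+R)\le2NRd.$$

The inequality $L^w(\check\beta)\le L^w(\tilde\beta)$ thus bounds the left side of (18) by $2aNRd/(n\sigma)\le Rd/\sigma$. Therefore $cd^2\le5Rd$, which proves (ii). ∎
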